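# A Rank Proof of Causal Identification under Spatial and Latent Factor Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate the effect of redlining on air pollution, Zhou, Yang and Reich (2025) introduced a model with two unmeasured confounders: a latent factor seen through proxies, and a spatial process spanned by splines. Their main theorem states that the treatment effect is identifiable. We give a short, self-contained proof that treats binary and continuous treatments together. A contrast across regions removes the spatial process. Two different values of the effect would then give one observable matrix two different ranks. No loading, rotation or first-stage regression has to be recovered. The proof uses the fact that, in their construction, a city has fewer basis functions than regions. An example shows that the theorem is false if the basis is unrestricted.

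## 1 Introduction

### 1.1 Redlining and the identification problem

The redlining grades assigned to U.S. neighborhoods in the 1930s are associated with present-day air pollution. Socio-economic status and geography may affect both, so the association need not be causal. Zhou, Yang and Reich (2025), henceforth ZYR, represent socio-economic status by a latent factor with census variables as proxies, and geography by a latent spline process. Their Theorem 1 asserts that the distribution of the data determines the treatment effect.

Their argument first recovers the proxy loadings up to rotation, using the factor analysis theorem of Anderson and Rubin (1956). It then carries the rotation through further moment equations, with one derivation for binary treatments and another for continuous treatments.

### 1.2 Proxy Variables and Spatial Confounding

Without spatial confounding, it is known that the loadings need not be recovered. Kuroki and Pearl (2014) express a linear effect through covariances with two proxies of one confounder. Miao et al. (2018) give a nonparametric theory, whose linear version is proximal two-stage least squares (Tchetgen Tchetgen et al., 2024).

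The work closest to ours is Proposition 2 of Xie et al. (2024). For a linear model with continuous variables, it writes the effect as a ratio of determinants built from two blocks of proxies. That formula and the two-stage method both require a valid choice of blocks and a nonsingularity condition. Rank bounds on cross-covariance matrices are studied in general by Sullivant et al. (2010). Weihs et al. (2017) identify a coefficient through a determinant that vanishes when its edge is removed.

Eliminating a nuisance term by a linear contrast is also classical. Examples include the error contrasts of Patterson and Thompson (1971) and the differencing of mismeasured panel data by Griliches and Hausman (1986). Related spatial methods are given by Druckenmiller and Hsiang (2018) and Dupont et al. (2022). Tang et al. (2026) study a complementary setting, in which identification comes from a parametric Gaussian covariance model.

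### 1.3 Contributions and structure of the paper

We borrow the contrast, the two proxy blocks and the rank bound from this literature. Our contribution is to arrange them so that the whole theorem follows from one matrix product. Compared with ZYR, the proof needs no factor identification theorem and no division by treatment type. Compared with the proxy formulas, it needs no equations to be solved and no rule for selecting blocks, and it obtains nonsingularity from ZYR's own assumptions.

Section 2 sets out the model, and Section 3 states and proves the theorem. Section 4 shows why the spline basis must be restricted, and Section 5 discusses the scope of the result.

## 2 Statistical methods

In region $j\in\{1,\dots,N_i\}$ of city $i\in\{1,\dots,M\}$, we observe an outcome $Y_{ij}$, a treatment $A_{ij}$ and proxies $\mathbf W_{ij}\in\mathbb R^p$. The confounders $\mathbf U_{ij}\in\mathbb R^q$ and $Z_{ij}\in\mathbb R$ are latent. The model is

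$$Y_{ij}=\alpha_y+\theta A_{ij}+\boldsymbol\alpha_{yu}^\top\mathbf U_{ij}+\alpha_{yz}Z_{ij}+\epsilon_{y,ij},\tag{1}$$

$$A_{ij}=g(\mathbf U_{ij},Z_{ij},\epsilon_{a,ij}),\tag{2}$$

$$\mathbf W_{ij}=\boldsymbol\alpha_w+\boldsymbol\alpha_{wu}\mathbf U_{ij}+\boldsymbol\epsilon_{w,ij},\tag{3}$$

$$(Z_{i1},\dots,Z_{iN_i})^\top=\mathbf B_i\boldsymbol\lambda_i.\tag{4}$$

ZYR take $g=\mathrm I(\alpha_a+\boldsymbol\alpha_{au}^\top\mathbf U_{ij}+\alpha_{az}Z_{ij}+\epsilon_{a,ij}>0)$ and allow the indicator to be relaxed. We let $g$ be any unknown measurable function.

The errors are independent across regions and equations, and independent of the latent processes. They have mean zero and finite variance, and $\operatorname{Var}(\boldsymbol\epsilon_{w,ij})$ is diagonal. The non-spatial confounders $\mathbf U_{ij}$ are independent across regions, with finite covariance matrix $\boldsymbol\Sigma_u$. The spline coefficients $\boldsymbol\lambda_i$ may have any joint distribution with finite variances. This includes the identically distributed coefficients of ZYR.

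The basis $\mathbf B_i$ is a known $N_i\times L_i$ matrix. ZYR construct it with $L_i=\lfloor rN_i\rfloor$ columns (their Section 5.1), taking $0\le r\le0.8$ in simulations and $r=0.6$ for their reported estimates. Every $r<1$ gives the only property that we need:

$$\operatorname{rank}(\mathbf B_i)<N_i\quad\text{for at least one city }i.\tag{5}$$

ZYR do not list (5) among their numbered assumptions. We state it as part of the model because, as Section 4 shows, the theorem fails without it.

A *specification* is a choice of $q$, the coefficients, $g$, and the distributions of the latent variables and errors. The effect is *identifiable* if any two specifications that satisfy the assumptions and give the same joint distribution of the observed data have the same $\theta$.

## 3 Theoretical properties

The potential outcome $Y_{ij}(a)$ is obtained by putting $a$ in place of $A_{ij}$ in (1). Thus $Y_{ij}(1)-Y_{ij}(0)=\theta$, and $\theta$ is the average treatment effect. The assumptions are those of ZYR, with their numbering.

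**Assumption 1** (SUTVA). *There is no interference between regions, and each treatment level has a single version.*

**Assumption 2** (Latent Ignorability). *For each $a$, $A_{ij}$ and $Y_{ij}(a)$ are independent given $(\mathbf U_{ij},Z_{ij})$.*

**Assumption 3** (Latent Positivity). *Given $(\mathbf U_{ij},Z_{ij})$, both values of the binary treatment have positive probability.*

**Assumption 4** (Structural Causal Model). *The data follow the model of Section 2, and $Z_{ij}$ is independent of $\mathbf U_{ij}$.*

**Assumption 5** (Factor Condition). *After the removal of any one row, $\boldsymbol\Lambda=\boldsymbol\alpha_{wu}\boldsymbol\Sigma_{u|a}^{1/2}$ still has two disjoint sets of rows, each of rank $q$. Here $\boldsymbol\Sigma_{u|a}=\operatorname{Var}(\mathbf U_{ij}\mid A_{ij}=a)$.*

For a continuous treatment, two of these are replaced.

**Assumption 3′.** *Given $(\mathbf U_{ij},Z_{ij})$, the treatment has a positive density on $\mathbb R$.*

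**Assumption 5′.** *Assumption 5 holds with $\boldsymbol\Sigma_u$ in place of $\boldsymbol\Sigma_{u|a}$.*

**Theorem 1.** *The effect $\theta$ is identifiable under Assumptions 1–5, and also under Assumptions 1, 2, 3′, 4 and 5′.*

*Proof.* Suppose that two specifications give the same distribution of the data but have effects $\theta\ne\theta'$. Label them so that their factor dimensions satisfy $q'\le q$. Both $Y_{ij}-\theta A_{ij}$ and $Y_{ij}-\theta'A_{ij}$ have finite variance, so $A_{ij}$ does too, and all covariances below exist.

We work first in the unprimed specification. For a set $I$ of proxies, let $\boldsymbol\alpha_I$ denote the corresponding rows of $\boldsymbol\alpha_{wu}$. Assumption 5 or 5′ gives disjoint sets $I,J$ of size $q$ whose rows form invertible submatrices of $\boldsymbol\Lambda$. Hence $\boldsymbol\alpha_I$, $\boldsymbol\alpha_J$ and $\boldsymbol\Sigma_u$ are invertible. Under Assumption 5, the last claim uses $\boldsymbol\Sigma_u\succeq P(A_{ij}=a)\boldsymbol\Sigma_{u|a}$.

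By (5), there are a city $i$ and a unit vector $\mathbf c$ with $\mathbf c^\top\mathbf B_i=\mathbf 0$. Put $Y=\sum_jc_jY_{ij}$, and define $A,\mathbf W,\mathbf U,\epsilon_y,\boldsymbol\epsilon_w$ in the same way. The spatial term cancels, so up to additive constants

$$Y=\theta A+\boldsymbol\alpha_{yu}^\top\mathbf U+\epsilon_y,\qquad \mathbf W=\boldsymbol\alpha_{wu}\mathbf U+\boldsymbol\epsilon_w.\tag{6}$$

The $p+1$ scalar errors in (6) are uncorrelated with each other and with $(A,\mathbf U)$. Since $I$ and $J$ are disjoint, for every $t$ we have

$$
\mathbf C(t):=\operatorname{Cov}\left\{\begin{pmatrix}Y-tA\\ \mathbf W_I\end{pmatrix},\begin{pmatrix}A\\ \mathbf W_J\end{pmatrix}\right\}
=\begin{pmatrix}\theta-t&\boldsymbol\alpha_{yu}^\top\\ \mathbf 0&\boldsymbol\alpha_I\end{pmatrix}
\operatorname{Var}\begin{pmatrix}A\\ \mathbf U\end{pmatrix}
\begin{pmatrix}1&\mathbf 0\\ \mathbf 0&\boldsymbol\alpha_J^\top\end{pmatrix}.\tag{7}
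$$

Given all the latent variables, the treatments $A_{ij}$ are independent by (2) and nonconstant by Assumption 3 or 3′. The conditional variance of $A$ is therefore $\sum_jc_j^2\operatorname{Var}(A_{ij}\mid\mathbf U_{ij},Z_{ij})>0$, so $A$ is not an affine function of $\mathbf U$. Since $\operatorname{Var}(\mathbf U)=\boldsymbol\Sigma_u$ is invertible, so is the middle factor in (7). At $t=\theta'$ the outer factors are also invertible, and

$$\operatorname{rank}\mathbf C(\theta')=q+1.$$

The matrix $\mathbf C(\theta')$ depends only on the distribution of the data. The derivation of (7) used nothing about $\mathbf c,I,J$ except $\mathbf c^\top\mathbf B_i=\mathbf 0$ and $I\cap J=\emptyset$. It therefore holds in the primed specification with the same $\mathbf c,I,J$. There the left factor has $q'+1$ columns, and its first column vanishes at $t=\theta'$. Hence

$$\operatorname{rank}\mathbf C(\theta')\le q'\le q,$$

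a contradiction. $\square$

The proof also yields a formula when the treatment has finite variance. The determinant of $\mathbf C(t)$ is affine in $t$ and vanishes only at $\theta$, so

$$\theta=\frac{\det\operatorname{Cov}\{(Y,\mathbf W_I),(A,\mathbf W_J)\}}{\det\operatorname{Cov}\{(A,\mathbf W_I),(A,\mathbf W_J)\}}.\tag{8}$$

This is the ratio of Xie et al. (2024), evaluated on the spatial contrasts.

If $Z_{ij}$ is instead regarded as observed or nonrandom, condition (5) is unnecessary. Conditionally on $Z_{ij}$, which is independent of $\mathbf U_{ij}$, a single region already satisfies (6), and the same proof applies.

## 4 Role of the spline basis

This section is not needed for Theorem 1. It shows that (5) cannot be omitted when the spatial process is latent and random.

**Proposition 1.** *Suppose that (5) is dropped and every $\mathbf B_i$ is an identity matrix. Then $\theta$ is not identifiable for either treatment type, even with independent, identically distributed spline coefficients of mean zero.*

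*Proof.* We make the regions independent and identically distributed and suppress their indices. Take $q=1$, $p=3$ and $W_k=U+\epsilon_{w,k}$, with $U$, the $\epsilon_{w,k}$ and $\epsilon_y$ independent standard normals. The factor $U$ will affect neither treatment nor outcome, so Assumptions 5 and 5′ hold.

For a binary treatment, let $Z$ be an equal mixture of $\mathcal N(-1,1)$ and $\mathcal N(1,1)$. Let $A=\mathrm I(2Z+\epsilon_a>0)$, with $\epsilon_a$ standard logistic. Writing $\phi$ for the standard normal density,

$$P(A=1\mid Z=z)=\frac1{1+e^{-2z}}=\frac{\phi(z-1)}{\phi(z-1)+\phi(z+1)}.$$

By Bayes' rule, $Z\mid A=a\sim\mathcal N(2a-1,1)$. Set $R=Z-2A+1$.

For a continuous treatment, let $Z$ and $\epsilon_a$ be standard normal and let $A=Z+\epsilon_a$. Set $R=Z-A/2$.

In both cases $R$ is a centered normal variable independent of $(A,\mathbf W,\epsilon_y)$. The two outcome equations $Y=\pm R+\epsilon_y$ thus give the same distribution of the data. Both have the form (1) and satisfy all the assumptions except (5). Their effects are $\mp2$ in the binary case and $\mp1/2$ in the continuous case. $\square$

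The same vectors $(Z_{i1},\dots,Z_{iN_i})^\top$ can be written as $\mathbf B_i\boldsymbol\lambda_i$ whenever $\mathbf B_i$ has rank $N_i$. So when the distribution of $\boldsymbol\lambda_i$ is unrestricted, (5) is necessary as well as sufficient.

The example also explains why the proof must combine regions. Let $\mathbf B_i$ be a single column of ones, with $N_i\ge2$, and give its coefficient the distribution of $Z$ above. Now (5) holds, but the two signs still give the same distribution in each single region. The single-region moment equations in Section 4 of ZYR therefore cannot by themselves determine $\theta$ when $Z$ is latent.

## 5 Discussion

The identification theorem of ZYR reduces to reading the product (7) in two specifications. The argument also gives three extensions.

1. It uses only two disjoint proxy blocks of rank $q$. This allows $p=2q$, whereas Assumption 5 forces $p\ge2q+1$.
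2. It does not require $q$ to be known or $\mathbf U$ and $Z$ to be independent.
3. It covers multi-level treatments such as the four redlining grades. Let $A_{ij}$ be the vector of indicators of the non-reference levels, and replace $tA$ by $\mathbf t^\top A$. Positivity of all levels makes $\operatorname{Var}(A_{ij}\mid\mathbf U_{ij},Z_{ij})$ positive definite, so the last two factors of (7) remain invertible. The left factor again has rank $q+1$ in the unprimed specification and at most $q'$ in the primed one.

Including $A$ in the second vector of (7) is essential, even without spatial confounding. For continuous treatments, the main text of ZYR solves their Equation (11),

$$\operatorname{Cov}(\mathbf W_{ij},Y_{ij})=\operatorname{Cov}(\mathbf W_{ij},A_{ij})\,\theta+\boldsymbol\Lambda\boldsymbol\Xi,$$

for $\theta$ and a nuisance vector $\boldsymbol\Xi$. However, $\operatorname{Cov}(\mathbf W_{ij},A_{ij})=\boldsymbol\alpha_{wu}\operatorname{Cov}(\mathbf U_{ij},A_{ij})$ lies in the column space of $\boldsymbol\Lambda$, so $\boldsymbol\Xi$ can absorb any change in $\theta$. The entry $\operatorname{Cov}(Y-tA,A)$ of (7) supplies the missing information.

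Two questions lie outside this paper. First, some bases of full row rank may still identify $\theta$ when the distribution of the spline coefficients is restricted, and we do not classify them. They do not arise for any spline ratio $r<1$. Second, (8) is a population identity based on one contrast, and we make no claim about its efficiency as an estimator.
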